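\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathfrak{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Laplacian Determinants and SIS Epidemics on Hierarchical and Weighted
Networks: Thresholds and Extinction Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We relate the stochastic SIS epidemic (the contact process) to determinants of
the Laplacian $L$, on connected networks with symmetric infection rates and
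bounded weighted degrees. Let $\delta$ be the recovery rate and let $\DD$ be the
infimum of $(\det L_B)^{1/|B|}$ over nonempty finite proper sets of vertices. On
every infinite network of this kind, the least $Q$ such that an epidemic started
from any finite set $B$ dies out with probability at most $Q^{|B|}$ lies between
$\delta/(\delta+\DD)$ and $55\delta/(\delta+\DD)$. If the network is also
vertex-transitive, the critical recovery rate lies between $\Delta/54$ and
$2e\Delta$, where $\Delta$ is the geometric mean of the Laplacian spectrum. The
mean-field threshold is the arithmetic mean of the same spectrum, and can be
larger by an arbitrary factor. For transitive networks we also express the
threshold, up to universal constants, through the smallest cuts at each scale.
On a finite network with $n$ vertices and $\delta\le\DD/54$, the mean extinction
time is $\delta^{-n}$ times the weighted number of spanning trees, up to a factor
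$e^{O(n)}$ with a universal constant. For ultrametric networks these results give
closed formulas in which every level of the community hierarchy appears. The
main tool is a contour argument for arbitrary symmetric rates, in which the
history of a healthy region is weighted by a principal minor of $L$.
\end{abstract}

\tableofcontents

\section{Introduction}

Contact networks are organized on many scales. Individuals live in households,
households form neighbourhoods, and neighbourhoods form towns, with contact
rates that may differ by orders of magnitude from one level to the next. A basic
problem is to say how these rates combine into the threshold that separates the
extinction of an infection from its persistence.

Mor\'an Ledezma \cite{ML} models such networks by ultrametric graphons, and asks
for closed expressions for epidemic thresholds in terms of the whole hierarchy.
He gives explicit formulas for the eigenvalues and spectral projectors of the
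ultrametric Laplacian. For the deterministic mean-field SIS equations, he then
places the threshold between the average and the maximum degree, which he
expresses through the eigenvalues of the deepest communities. For earlier work
on networks with two scales, see \cite{Bon}.

The mean-field equations lose an essential effect of communities. On a network
of constant weighted degree $d$ they have an endemic equilibrium whenever the
recovery rate is below $d$, however the contacts are distributed. Yet if almost
all contacts take place inside small households, the random epidemic ends before
it leaves the first household. This paper studies the stochastic model, where the
effect is present. We show that the Laplacian spectrum does contain the
threshold, up to universal constants, on every infinite vertex-transitive network,
ultrametric or not. The relevant statistic is its geometric mean.

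\subsection{The stochastic SIS model on weighted networks}

The stochastic SIS model is the contact process of Harris \cite{Harris}; see
\cite{Liggett} for its general theory. Its critical recovery rate $\delta_c$ is at
most the maximum degree. Lower bounds are harder. On $\mathbb Z$ they come from a
planar contour argument or from the method of Holley and Liggett \cite{HL}, and
they pass to unweighted graphs by embedding a path. This reduction loses
arbitrarily much when the rates are spread over many edges or over many scales.

The closest earlier work is that of Athreya and Swart \cite{AS}. They note that on
groups which are not finitely generated even the positivity of $\delta_c$ is
delicate. For the hierarchical group they give one condition for $\delta_c=0$ and,
by a renormalization coupling, another for $\delta_c>0$, with a gap between the
two. They also describe the difficulty of defining contours when long-range
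infections are essential. For the static problem of bond percolation, Hartarsky,
Severo and Teixeira \cite{HST} have recently derived percolation from weighted
isoperimetry. Komj\'athy, Seiler and Valesin \cite{KSV} study a complementary
question, namely when random community networks sustain the epidemic at every
infection rate.

On finite networks, Ganesh, Massouli\'e and Towsley \cite{GMT} bound the extinction
time from above through the spectral radius and from below through an
isoperimetric constant. The latter bound degenerates in the presence of
bottlenecks. For connected unweighted graphs with infection rate above the
critical rate of $\mathbb Z$, exponential or nearly exponential lower bounds are
proved in \cite{MMVY,SV}.

\subsection{Laplacian determinants and tree entropy}

A \emph{network} is a finite or countable set $V$, with $|V|\ge2$, together with
symmetric rates $a(u,v)\ge0$, $a(v,v)=0$. \emph{Throughout the paper the graph of
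positive rates is connected, and the degrees $d_v=\sum_u a(u,v)$ are bounded.} A
vertex may have infinitely many neighbours. The network is \emph{transitive} if
the permutations of $V$ preserving $a$ act transitively. The Laplacian
\[
(L\varphi)(v)=\sum_u a(v,u)\bigl(\varphi(v)-\varphi(u)\bigr)
\]
is a bounded nonnegative operator on $\ell^2(V)$; its sign is opposite to that in
\cite{ML}. For finite $B$ we write $L_B$ for the principal submatrix indexed by
$B$, with $\det L_\emptyset=1$. We define the \emph{determinantal connectivity}
\begin{equation}\label{eq:D}
\DD=\inf\bigl\{(\det L_B)^{1/|B|}:\ B\text{ finite},\ \emptyset\ne B\ne V\bigr\}.
\end{equation}
If $V$ is infinite and $\mu_v$ is the spectral measure of $L$ at the unit vector
$e_v$, put
\begin{equation}\label{eq:Delta}
\Delta_v=\exp\int\log\lambda\;d\mu_v(\lambda).
\end{equation}
The mean of $\mu_v$ is $d_v$, so $0\le\Delta_v\le d_v$. On a transitive network we
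write $\Delta$ for the common value. Then $\log\Delta$ is the tree entropy of Lyons
\cite{Lyons05}, and in the unimodular case $\Delta$ is the Fuglede--Kadison
determinant of $L$ \cite{Lyons10}.

\section{Main results and organization}

In the SIS process an infected vertex $u$ infects $v$ at rate $a(u,v)$ and recovers
at rate $\delta>0$. Let $\tau_B$ be the extinction time when $B$ is the set
initially infected. For infinite $V$ put
\[
Q(\delta)=\sup_{0<|B|<\infty}\PP(\tau_B<\infty)^{1/|B|},
\qquad
\delta_c=\sup\{\delta>0:\PP(\tau_{\{o\}}=\infty)>0\},
\]
with $\sup\emptyset=0$. By connectedness $\delta_c$ does not depend on the vertex $o$.

Our first result, Theorem~\ref{thm:general}, requires no homogeneity. On every
infinite network and for every $\delta$,
\[
\frac{\delta}{\delta+\DD}\;\le\;Q(\delta)\;\le\;\frac{55\,\delta}{\delta+\DD},
\qquad\text{and}\qquad \delta_c\ge\frac{\DD}{54}.
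\]
Thus $\DD$ gives, up to universal constants, the largest recovery rate at which
every outbreak of $k$ cases dies out with probability at most $2^{-k}$.

The second result, Theorem~\ref{thm:threshold}, determines the \emph{epidemic
threshold of every infinite transitive network} up to universal constants:
\[
\frac{\Delta}{54}\;\le\;\delta_c\;\le\;2e\,\Delta .
\]
Theorem~\ref{thm:cuts} translates this into the language of communities. If $b_j$
is the infimum of the total rate leaving a nonempty set of at most $j$ vertices,
then on the same networks
\[
\delta_c\asymp\prod_{j\ge1}b_j^{1/(j(j+1))}.
\]
Here and below $\asymp$ means equality up to universal multiplicative constants.
In particular, we obtain a necessary and sufficient condition for $\delta_c>0$ for
all symmetric, summable, irreducible invariant rates on all countably infinite
groups.

The third result, Theorem~\ref{thm:time}, concerns an arbitrary finite network with
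$n$ vertices and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.
If $\delta\le\DD/54$, then
\[
\log\bigl(\delta\,\EE\tau_V\bigr)=\sum_{i=2}^n\log\frac{\lambda_i}{\delta}+O(n),
\]
where the implied constant depends neither on the rates nor on $\delta$.

Section~\ref{sec:det} contains the inequalities for determinants.
Section~\ref{sec:trees} bounds the epidemic from above by a reversible process of
trees. Section~\ref{sec:holes} develops the contour argument, which is the main
step. Sections~\ref{sec:threshold} and~\ref{sec:time} treat thresholds and
extinction times, and Section~\ref{sec:ultra} evaluates the formulas on
ultrametric networks. We have not tried to optimize the numerical constants.

\section{Principal minors of the Laplacian}\label{sec:det}

We write $a(A,B)=\sum_{u\in A,v\in B}a(u,v)$, $b(C)=a(C,V\setminus C)$, and $S-u$ for
$S\setminus\{u\}$. The weight $a(T)$ of a tree is the product of the rates of its
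edges. Since
\[
\langle\varphi,L\varphi\rangle=\frac12\sum_{u,v}a(u,v)(\varphi(u)-\varphi(v))^2,
\]
connectedness makes $L_S$ positive definite for every finite $S\ne V$.

\subsection{Spanning trees}

For finite $B\ne V$, contract $V\setminus B$ to a vertex $*$, so that
$a(*,v)=a(v,V\setminus B)$. The matrix-tree theorem states that $\det L_B$ is the
total weight of the spanning trees of $B\cup\{*\}$. For $S\subseteq B$, let $F_B(S)$
be the total weight of the trees of this contracted network with vertex set
$S\cup\{*\}$. The extensions of such a tree to a spanning tree have total weight
$\det L_{B\setminus S}$. Hence
\begin{equation}\label{eq:extend1}
F_B(S)\,\det L_{B\setminus S}\le\det L_B .
\end{equation}
If $|V|=n<\infty$, let $\TT(S)$ be the total weight of the trees with vertex set
$S\neq\emptyset$, and let $\TT=\TT(V)$. The same theorem and the same argument give
\begin{equation}\label{eq:extend2}
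\TT=\det L_{V-u}=\frac1n\prod_{i=2}^n\lambda_i,
\qquad
\TT(S)\,\det L_{V\setminus S}\le\TT .
\end{equation}

\subsection{A product rule}

For finite $S$ and $u\in S$, the effective conductance from $u$ to $V\setminus S$ is
\[
c_u(S)=\min\{\langle\varphi,L\varphi\rangle:\ \varphi(u)=1,\
\varphi=0\text{ outside }S\}.
\]
The following facts are classical; (iv) is Koteljanskii's inequality.

\begin{lem}\label{lem:cond}
Let $S,S_1,S_2$ be finite, with $S_1,S_2\ne V$.
\begin{enumerate}
\item[(i)] If $u\in S$, then $\det L_S=c_u(S)\det L_{S-u}$.
\item[(ii)] If $u\in C\subseteq S$, then $c_u(S)\le c_u(C)\le b(C)$.
\item[(iii)] If $u\in S_1\cap S_2$, then $c_u(S_1\cap S_2)\le c_u(S_1)+c_u(S_2)$.
\item[(iv)] $\det L_{S_1\cup S_2}\,\det L_{S_1\cap S_2}\le\det L_{S_1}\det L_{S_2}$.
\end{enumerate}
\end{lem}

\begin{proof}
The minimum defining $c_u(S)$ is the Schur complement of $L_{S-u}$ in $L_S$, which
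gives (i). For (ii), restrict the class of test functions and then take
$\varphi=\one_C$. For (iii), choose minimizers $\varphi_1,\varphi_2$, which we may
truncate to $[0,1]$, and use $\min(\varphi_1,\varphi_2)$. Its squared increment on
each edge is at most the sum of those of $\varphi_1$ and $\varphi_2$. For (iv), add
the vertices of $S_2\setminus S_1$ one at a time to $S_1$ and to $S_1\cap S_2$, and
compare the resulting factors by (i) and (ii).
\end{proof}

For $0<\kappa\le\DD$ put
\[
P(S)=\kappa^{-|S|}\det L_S .
\]
Then $P(S)\ge1$ for all finite $S\ne V$, and (iv) holds with $P$ in place of the
determinant.

\begin{lem}[Product rule]\label{lem:product}
Let $S_1,S_2\ne V$ be finite, let $S=S_1\cup S_2$, and let $u\in S$. Then
\[
P(S-u)\le\one_{\{u\in S_1\}}P(S_1-u)P(S_2)+\one_{\{u\in S_2\}}P(S_1)P(S_2-u).
\]
\end{lem}

\begin{proof}
If $u\in S_1\setminus S_2$, apply Lemma~\ref{lem:cond}(iv) to $S_1-u$ and $S_2$, and
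use $P\ge1$ on their intersection. The case $u\in S_2\setminus S_1$ is symmetric.
If $u\in I=S_1\cap S_2$, then (iv) gives
\[
P(S-u)\le\frac{P(S_1-u)P(S_2-u)}{P(I-u)} .
\]
By (i), (iii) and $P(I)\ge1$,
\[
\frac1{P(I-u)}=\frac{c_u(I)}{\kappa P(I)}\le\frac{c_u(S_1)+c_u(S_2)}{\kappa}
=\frac{P(S_1)}{P(S_1-u)}+\frac{P(S_2)}{P(S_2-u)} .
\]
Combining the two displays proves the lemma.
\end{proof}

\subsection{Lower bounds from the spectrum}

If $K$ is a bounded operator on $\ell^2(V)$ with $K\ge q$ for some $q>0$, then for
finite $S$
\begin{equation}\label{eq:jensen}
\log\det K_S\ge\sum_{v\in S}\langle e_v,(\log K)e_v\rangle .
\end{equation}
To see this, take an orthonormal eigenbasis $(\varphi_i)$ of $K_S$ and sum Jensen's
inequality $\log\langle\varphi_i,K\varphi_i\rangle\ge
\langle\varphi_i,(\log K)\varphi_i\rangle$ over $i$.

For finite $V$ we define $\Delta_v$ by \eqref{eq:Delta} after moving the zero
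eigenvalue to $\lambda_2$. That is, we replace $L$ by
$\widetilde L=L+(\lambda_2/n)\one\one^{\top}$.

\begin{prop}\label{prop:spectral}
If $V$ is infinite, then $\DD\ge\inf_v\Delta_v$. If $V$ is finite, then
$\DD\ge\frac12\min_v\Delta_v$.
\end{prop}

\begin{proof}
In the infinite case apply \eqref{eq:jensen} to $L+q$ and let $q\downarrow0$. In the
finite case let $0<|B|=k<n$. From $L\ge\lambda_2(I-\one\one^\top/n)$ we get
$\one^\top L_B^{-1}\one\le kn/(\lambda_2(n-k))$. Therefore
\[
\prod_{v\in B}\Delta_v\le\det\widetilde L_B
=\Bigl(1+\frac{\lambda_2}{n}\one^\top L_B^{-1}\one\Bigr)\det L_B
\le(1+k)\det L_B\le2^k\det L_B. \qedhere
\]
\end{proof}

\section{The SIS process and a reversible process of trees}\label{sec:trees}

We use the graphical construction \cite{Liggett}. Independent Poisson processes
place \emph{arrows} from $u$ to $v$ at rate $a(u,v)$ and recovery \emph{marks} on each
vertex at rate $\delta$. An arrow from an infected vertex infects its target, and a
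mark makes its vertex healthy. Let $\xi_t^B$ be the infected set started from $B$.
Then $\xi_t^B=\bigcup_{v\in B}\xi_t^{\{v\}}$. Since the rates are symmetric,
reversing time gives
\begin{equation}\label{eq:duality}
\PP(\tau_B\le t)=\PP(\xi_t^V\cap B=\emptyset).
\end{equation}

Our upper bounds come from allowing recovery only at the leaves of the infection
tree. This device is not new: the resulting reversible process was studied on
homogeneous trees by Puha \cite{Puha}, and related modifications of the contact
process are used in \cite{BNNS}.

\begin{lem}\label{lem:trees}
For every vertex $o$,
\begin{equation}\label{eq:treesum}
\EE\tau_{\{o\}}\le\sum_{T\ni o}a(T)\,\delta^{-|T|},
\end{equation}
where the sum is over finite trees and $|T|$ is the number of vertices. If $V$ is
infinite and $B$ is finite and nonempty, then
\begin{equation}\label{eq:forestsum}
\PP(\tau_B<\infty)\ge\Bigl(\sum_{S\subseteq B}F_B(S)\,\delta^{-|S|}\Bigr)^{-1}.
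\end{equation}
\end{lem}

\begin{proof}
Let $U\subseteq V$. Add a permanently infected vertex $*$ that sends arrows to
$v\in U$ at rate $a(*,v)$, where $0<s=\sum_{v\in U}a(*,v)<\infty$. Define a Markov
chain on the finite trees of positive weight in $U\cup\{*\}$ that contain $*$. An
arrow from the tree to a vertex of $U$ outside it adds the corresponding edge. A
mark on a leaf other than $*$ deletes that leaf. If the chain starts from $\{*\}$
and the SIS process on $U\cup\{*\}$ starts with $U$ healthy, then the tree contains
every infected vertex at all times.

The chain is irreducible. It is non-explosive because its jump rate grows at most
linearly with the size of the tree. It satisfies detailed balance for the weights
$a(T)\delta^{-(|T|-1)}$. If their sum $Z$ is finite, the chain is therefore positive
recurrent, and the state $\{*\}$ has stationary probability $1/Z$. This state has
mean holding time $1/s$, so an excursion from it has mean length $(Z-1)/s$.

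For \eqref{eq:treesum}, take $U=V$, $a(*,o)=1$, and $a(*,v)=0$ otherwise. Then $Z-1$
is the right side of \eqref{eq:treesum}, which we may assume finite. An excursion
begins with the infection of $o$, so its length stochastically dominates
$\tau_{\{o\}}$.

For \eqref{eq:forestsum}, take $U=B$ and $a(*,v)=a(v,V\setminus B)$. Then $Z$ is the
sum in \eqref{eq:forestsum}. The process $\xi^V_t\cap B$ is dominated by the SIS
process on $B\cup\{*\}$ started fully infected. This is a finite chain which can
reach the state ``$B$ healthy'' from every state. The limiting probability of that
state is thus independent of the initial state, and by the coupling it is at least
$1/Z$. Now let $t\to\infty$ in \eqref{eq:duality}.
\end{proof}

\section{Histories of healthy regions and the survival of the epidemic}
\label{sec:holes}

To prove survival we start with every vertex infected and bound the probability
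that a given set is healthy. Connected components of the healthy set are of no use
here, since all pairs of vertices may be adjacent. Instead, we join two healthy
regions only when an arrow passes between them.

\subsection{Holes and their histories}

Let $\Pi$ be a finite set of marks. The \emph{$\Pi$-process} starts with all vertices
infected and uses all arrows, but only the marks in $\Pi$. Its healthy set is
finite. We partition it into \emph{holes} by three rules.
\begin{itemize}
\item \emph{Birth.} A mark on an infected vertex $v$ creates the hole $\{v\}$.
\item \emph{Loss.} An arrow from an infected vertex to a vertex $v$ of a hole removes
$v$ from that hole. An empty hole disappears.
\item \emph{Merger.} An arrow from one hole into another replaces the two holes by
their union.
\end{itemize}
Other marks and arrows have no effect. Every arrow that enters a hole $C$ from
outside causes a loss or a merger. These arrows have total rate $b(C)$, whatever
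the state of the rest of the network.

\begin{definition}
A \emph{history} $h$ has a current set $C(h)$, a range $S(h)\supseteq C(h)$ and a
weight $f(h)$. It is \emph{proper} if $S(h)\ne V$, and in that case we put
\[
\rho(h)=f(h)/b(C(h)).
\]
Histories are generated by finitely many applications of the following rules,
called \emph{events}.
\begin{enumerate}
\item For $v\in V$, the birth $[v]$ has $C=S=\{v\}$ and $f=\delta$.
\item For proper $h$ with $|C(h)|\ge2$ and $v\in C(h)$, the loss $(h,v)$ has
\[
C=C(h)-v,\qquad S=S(h),\qquad f=\rho(h)\,a(v,V\setminus C(h)).
\]
\item For proper $h_1,h_2$ with disjoint current sets, the merger $(h_1,h_2)$ has
\[
C=C(h_1)\cup C(h_2),\quad S=S(h_1)\cup S(h_2),\quad
f=\rho(h_1)\rho(h_2)\,a(C(h_1),C(h_2)).
\]
The order of the pair records that the arrow points into $C(h_1)$.
\end{enumerate}
\end{definition}

The range is the set of all vertices at which a birth in $h$ took place. If $V$ is
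infinite, every hole of a $\Pi$-process has a proper history. If $V$ is finite, this
holds until a hole of range $V$ first appears, and that hole has a history too.

We say that $\Pi$ \emph{produces} $h_1,\dots,h_k$ at time $t$ if these are the
histories of all the holes of the $\Pi$-process at time $t$, and each mark of $\Pi$ is
a birth in one of them.

\begin{lem}\label{lem:select}
Suppose that some of the holes of a $\Pi$-process at time $t$ have histories
$h_1,\dots,h_k$. Then the set $\Pi'\subseteq\Pi$ of their births produces
$h_1,\dots,h_k$ at time $t$.
\end{lem}

\begin{proof}
Call the holes occurring in these histories \emph{ancestors}. We claim that up to
time $t$ the holes of the $\Pi'$-process are exactly the ancestors. Argue by
induction over the marks of $\Pi$ and the arrows pointing to vertices marked by
$\Pi$, of which there are finitely many. By the induction hypothesis, a vertex
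infected in the $\Pi$-process is infected in the $\Pi'$-process. So births and losses
of ancestors occur in both processes. If an ancestor takes part in a merger, the
other hole is an ancestor as well, so the merger occurs in both. All remaining
marks are absent from $\Pi'$. All remaining arrows either stay inside one ancestor
or point to a vertex infected in the $\Pi'$-process.
\end{proof}

\begin{lem}\label{lem:prob}
Fix $t>0$.
\begin{enumerate}
\item[(i)] For proper histories $h_1,\dots,h_k$, the probability that some finite set
of marks produces $h_1,\dots,h_k$ at time $t$ is at most $\prod_i\rho(h_i)$.
\item[(ii)] For any history $h$, the probability that some finite set of marks
produces $h$ at some time in $[0,t]$ is at most $t\,f(h)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The events of $h_1,\dots,h_k$ form a forest whose leaves are the births. Let
there be $M$ births. By the formula for factorial moments of a Poisson process, the
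expected number of sets of marks that produce these histories is at most
$\delta^M$ times the integral, over the $M$ birth times, of the probability that the
arrows produce them from marks placed at those times.

Fix the birth times. Between births, the collection of holes is a Markov jump
process with total jump rate $\sum_C b(C)$, summed over the current holes. The loss
of $v$ from $C$ has rate at most $a(v,V\setminus C)$. The merger of $C_1$ and $C_2$
by an arrow into $C_1$ has rate $a(C_1,C_2)$. For the histories to be produced, the
jumps in $[0,t]$ must be exactly their losses and mergers. The joint density of
the times of these jumps is thus at most
\[
\prod_{\text{losses}}a(v,V\setminus C)\prod_{\text{mergers}}a(C_1,C_2)
\prod_{\text{events }g}e^{-b(C_g)\ell_g}.
\]
Here $C_g$ is the hole created by the event $g$, and $\ell_g$ is the time from $g$ to
the next event involving that hole, or to $t$ if there is none. The change of
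variables from the times of all events, births included, to the numbers $\ell_g$
is triangular and has Jacobian of absolute value one. Integrating each $\ell_g$
over $(0,\infty)$ gives a factor $1/b(C_g)$. Together with $\delta^M$, the result is
$\prod_i\rho(h_i)$.

(ii) Repeat the argument, stopping at the last event of $h$. That event carries no
exponential factor, and its time is integrated over $[0,t]$.
\end{proof}

\subsection{Summation over histories}

The factors $1/b(C)$ can be very large, because a community may be almost isolated.
We control them by weighting each history with the determinant of its range. The
range is the right set to use because a loss does not change it.

\begin{prop}\label{prop:sum}
Suppose $54\delta\le\kappa\le\DD$, and put $z=\kappa/(18\delta)\ge3$. For every
$u\in V$,
\begin{align}
\sum_{h:\ u\in S(h)}f(h)\,z^{|C(h)|}\,P(S(h)-u)&\le\frac\kappa6,\label{eq:flux}\\
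\sum_{h\text{ proper}:\ u\in C(h)}\rho(h)\,z^{|C(h)|}\,P(S(h))&\le\frac16.
\label{eq:density}
\end{align}
\end{prop}

\begin{proof}
If $h$ is proper and $u\in C(h)$, Lemma~\ref{lem:cond}(i) and (ii) give
\[
\rho(h)P(S(h))=\frac{f(h)}{b(C(h))}\,\frac{c_u(S(h))}{\kappa}\,P(S(h)-u)
\le\frac{f(h)P(S(h)-u)}{\kappa}.
\]
So \eqref{eq:flux} implies \eqref{eq:density}, also when both sums are restricted to
histories with at most $m$ events. We prove the restricted inequalities for all $u$
simultaneously, by induction on $m$. For $m=0$ the sums are empty. Assume them for
$m$, and split the sum \eqref{eq:flux} for $m+1$ according to the last event. In the
sums below, $h$, $h_1$ and $h_2$ are proper and have at most $m$ events.

\emph{Births.} The only term is $[u]$. It contributes $\delta z=\kappa/18$.

\emph{Losses.} We have $\sum_v f((h,v))\le\rho(h)b(C(h))=f(h)$. A loss preserves the
range and removes one factor $z$. The contribution is therefore at most
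$z^{-1}\kappa/6\le\kappa/18$.

\emph{Mergers.} Write $C_i=C(h_i)$ and $S_i=S(h_i)$, and apply
Lemma~\ref{lem:product}. Its two terms give equal sums, because $a$ is symmetric.
Also $a(C_1,C_2)=\sum_{v\in C_2}a(C_1,v)$, and $C_2$ is disjoint from $C_1$. The
contribution is therefore at most
\[
2\sum_{h_1:\,u\in S_1}\rho(h_1)z^{|C_1|}P(S_1-u)
\sum_{v\notin C_1}a(C_1,v)
\sum_{h_2:\,v\in C_2}\rho(h_2)z^{|C_2|}P(S_2).
\]
The innermost sum is at most $1/6$. The sum over $v$ then gives $b(C_1)$, which
turns $\rho(h_1)$ into $f(h_1)$. The total is at most
$2\cdot\frac16\cdot\frac\kappa6=\kappa/18$.

The three contributions add up to at most $\kappa/6$. This completes the induction,
and we let $m\to\infty$.
\end{proof}

\begin{cor}\label{cor:cover}
Suppose $54\delta\le\kappa\le\DD$. Let $B$ be finite and $t>0$. The probability that,
for some finite set of marks $\Pi$, the set $B$ is covered at time $t$ by holes of the
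$\Pi$-process with proper histories is at most $(21\delta/\kappa)^{|B|}$.
\end{cor}

\begin{proof}
Select the holes that meet $B$. By Lemmas~\ref{lem:select} and~\ref{lem:prob}(i), the
probability is at most the sum of $\prod_i\rho(h_i)$ over all families of proper
histories whose current sets are disjoint, meet $B$, and cover $B$. For such a
family,
\[
\prod_i\rho(h_i)\le z^{-|B|}\prod_i\rho(h_i)z^{|C(h_i)|}P(S(h_i)).
\]
Order $B$, and assign $h_i$ to the first vertex of $B\cap C(h_i)$. Each vertex receives
at most one history. By \eqref{eq:density}, the sum is at most
$z^{-|B|}(1+\frac16)^{|B|}=(21\delta/\kappa)^{|B|}$.
\end{proof}

\subsection{Extinction probabilities}

\begin{thm}\label{thm:general}
On every infinite network and for every $\delta>0$,
\begin{equation}\label{eq:Q}
\frac{\delta}{\delta+\DD}\le Q(\delta)\le\frac{55\,\delta}{\delta+\DD}.
\end{equation}
If $\delta\le\DD/54$, then $\PP(\tau_B<\infty)\le(21\delta/\DD)^{|B|}$ for every finite
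$B$. In particular $\delta_c\ge\DD/54$.
\end{thm}

\begin{proof}
Let $\delta\le\DD/54$, and fix $B$ and $t$. Consider the vertices from which $B$ can be
reached by following arrows forward in time during $[0,t]$, including $B$ itself.
Their expected number is at most $|B|\exp(t\sup_v d_v)$. Hence the set $\Pi$ of marks
on these vertices up to time $t$ is almost surely finite. At time $t$ the
$\Pi$-process agrees with $\xi^V_t$ on $B$. Corollary~\ref{cor:cover} with $\kappa=\DD$
and \eqref{eq:duality} give $\PP(\tau_B\le t)\le(21\delta/\DD)^{|B|}$. Letting
$t\to\infty$ proves the last two assertions. It also proves the upper bound in
\eqref{eq:Q} for $\delta\le\DD/54$. For larger $\delta$ that bound exceeds one.

For the lower bound let $\eta>\DD$. Choose a nonempty finite $B$ with
$\det L_B<\eta^{|B|}$, minimal under inclusion. For nonempty $S\subseteq B$ we have
$\det L_{B\setminus S}\ge\eta^{|B\setminus S|}$, so \eqref{eq:extend1} gives
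$F_B(S)\le\eta^{|S|}$. Also $F_B(\emptyset)=1$. By \eqref{eq:forestsum},
$\PP(\tau_B<\infty)\ge(1+\eta/\delta)^{-|B|}$. Thus $Q(\delta)\ge\delta/(\delta+\eta)$,
and we let $\eta\downarrow\DD$.
\end{proof}

The quantity $Q$ measures persistence uniformly over the starting set. Without
homogeneity, $\delta_c$ itself has no upper bound in terms of $\DD$. Indeed,
attaching one new vertex by an edge of rate $\varepsilon$ forces $\DD\le\varepsilon$
and does not decrease $\delta_c$. On transitive networks the two notions of
persistence agree up to constants, as we show next.

\section{The epidemic threshold of transitive networks}\label{sec:threshold}

\subsection{The geometric mean of the spectrum}

\begin{thm}\label{thm:threshold}
On every infinite transitive network,
\[
\frac{\Delta}{54}\le\frac{\DD}{54}\le\delta_c\le2e\,\Delta .
\]
\end{thm}

\begin{proof}
The first two inequalities are Proposition~\ref{prop:spectral} and
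Theorem~\ref{thm:general}. For the last, let $\delta>2e\Delta$. The numbers
$\Delta^{(q)}=\exp\int\log(\lambda+q)\,d\mu_o(\lambda)$ decrease to $\Delta$ as
$q\downarrow0$. Fix $q>0$ with $\delta>2e\Delta^{(q)}$, and put $G=(L+q)^{-1}$. By
transitivity the diagonal of $G$ is constant. Hence
\[
R(x,y):=\langle e_x-e_y,G(e_x-e_y)\rangle=2\bigl(G(x,x)-G(x,y)\bigr),
\]
and we obtain a version of Foster's identity for effective resistances:
\begin{equation}\label{eq:foster}
\sum_y a(x,y)R(x,y)=2(LG)(x,x)\le2 .
\end{equation}

Let $T$ be a tree with vertex set $S\ni o$ and $|S|=k$. The vector $e_o$ and the
vectors $e_x-e_y$, $xy\in T$, form a basis of $\mathbb Z^S$. Their Gram determinant
for the inner product defined by $G$ is therefore $\det G_S$. By
\eqref{eq:jensen} and Hadamard's inequality,
\[
\bigl(\Delta^{(q)}\bigr)^{-k}\le\det G_S\le G(o,o)\prod_{xy\in T}R(x,y).
\]
Since $G(o,o)\le1/q$, this gives
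\[
a(T)\le q^{-1}\bigl(\Delta^{(q)}\bigr)^k\prod_{xy\in T}a(x,y)R(x,y).
\]
Each such $T$ has $(k-1)!$ labellings by $1,\dots,k$ in which $o$ has label $1$, and
there are $k^{k-2}$ trees on these labels. For each of them, sum the last product
over the positions of the labels $2,\dots,k$, starting from the leaves. By
\eqref{eq:foster} the result is at most $2^{k-1}$. Consequently
\[
\sum_{T\ni o,\ |T|=k}a(T)\le q^{-1}\bigl(\Delta^{(q)}\bigr)^k\,
\frac{k^{k-2}\,2^{k-1}}{(k-1)!}\le q^{-1}\bigl(2e\Delta^{(q)}\bigr)^k .
\]
The series \eqref{eq:treesum} converges, so the epidemic dies out almost surely.
\end{proof}

The usual coupling compares two epidemics when their rates are ordered edge by
edge. Our bounds allow a comparison as soon as the Laplacians are ordered as
quadratic forms, even if the two networks have no edge in common.

\begin{cor}
Let $a$ and $a'$ be networks on the same infinite set, with $a$ transitive. If
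$L'\ge\theta L$ for some $\theta>0$, then $\delta_c(a')\ge\theta\,\delta_c(a)/(108e)$.
\end{cor}

\begin{proof}
We have $\det L'_B\ge\theta^{|B|}\det L_B$, so $\DD'\ge\theta\DD\ge\theta\Delta$. Apply
Theorem~\ref{thm:general} to $a'$ and Theorem~\ref{thm:threshold} to $a$.
\end{proof}

\subsection{Bottlenecks at all scales}

We now interpret $\Delta$ in terms of cuts. On an infinite network put
\[
b_j=\inf_{1\le|C|\le j}b(C),\qquad p_j=\frac1{j(j+1)},\qquad
\Gamma=\prod_{j\ge1}b_j^{\,p_j},\qquad c_0=\frac12\prod_{j\ge1}p_j^{\,p_j}.
\]
The numbers $p_j$ sum to one, and $c_0$ is a positive universal constant.

\begin{thm}\label{thm:cuts}
On every infinite network $\DD\ge c_0\Gamma$. If the network is transitive, then also
$\Delta\le4\Gamma$, and hence
\[
\frac{c_0}{54}\,\Gamma\le\delta_c\le8e\,\Gamma .
\]
In particular, an infinite transitive network has $\delta_c>0$ if and only if
$\sum_j j^{-2}\log b_j>-\infty$.
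\end{thm}

\begin{proof}
For the first inequality we may assume $\Gamma>0$. We use the random contraction
procedure of Karger \cite{KS}. Let $|B|=n\ge1$, and partition the contracted
network $B\cup\{*\}$ into singletons. Repeatedly choose an edge between different
classes, with probability proportional to its rate, and merge its two classes.
After $n$ steps the chosen edges form a spanning tree.

Suppose that $k$ classes do not contain $*$, and let $j=\lfloor n/k\rfloor$. At most
$\lfloor n/(j+1)\rfloor<k$ of them have more than $j$ vertices. So the total rate of
the available edges is at least
\[
W_k=\tfrac12\,b_j\bigl(k-\lfloor n/(j+1)\rfloor\bigr).
\]
Summing the probabilities of all ordered spanning trees gives
$1\le n!\det L_B/\prod_kW_k$. A given $j$ corresponds to
$r_j=\lfloor n/j\rfloor-\lfloor n/(j+1)\rfloor$ values of $k$, and
$\prod_kW_k=\prod_j(b_j/2)^{r_j}r_j!$. The multinomial theorem gives
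$\prod_jr_j!\ge n!\prod_jp_j^{r_j}$. Put $\phi(j)=\log(p_jb_j/2)$, which is
non-increasing. Then
\[
\log\det L_B\ge\sum_{k=1}^n\phi(\lfloor n/k\rfloor)
\ge n\int_0^1\phi(\lfloor1/x\rfloor)\,dx=n\sum_jp_j\phi(j)=n\log(c_0\Gamma).
\]

Now let the network be transitive. Its degree is $b_1$, so $\mu=\mu_o$ is supported
in $[0,2b_1]$. It follows that
\begin{equation}\label{eq:layer}
\log\Delta\le\log2+\int\log\min(\lambda,b_1)\,d\mu
=\log(2b_1)-\int_0^{b_1}\mu([0,x])\,\frac{dx}x .
\end{equation}
Let $E_x$ be the spectral projector of $L$ on $[0,x]$, and let $|C|=j$. Since
$\langle\one_C,L\one_C\rangle=b(C)$,
\[
j-\frac{b(C)}x\le\|E_x\one_C\|^2\le\Bigl(\sum_{v\in C}\|E_xe_v\|\Bigr)^2
=j^2\mu([0,x]).
\]
If $b_j<b_{j-1}$, the infimum $b_j$ is approached by sets of size exactly $j$, and so
$\mu([0,x])\ge1/j-b_j/(j^2x)$. If some $b_j$ vanishes, the first such $j$ makes the
last integral in \eqref{eq:layer} diverge, and $\Delta=0$. Otherwise, for every
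$j\ge2$,
\[
\int_{b_j}^{b_{j-1}}\mu([0,x])\,\frac{dx}x\ge\frac1j\log\frac{b_{j-1}}{b_j}-\frac1{j^2}.
\]
Because $\sum_{i\ge j}p_i=1/j$, we have
$\sum_{j\ge2}j^{-1}\log(b_{j-1}/b_j)=\log(b_1/\Gamma)$. Substituting in
\eqref{eq:layer} yields $\Delta\le2e^{\pi^2/6-1}\Gamma\le4\Gamma$. The remaining
assertions follow from Theorem~\ref{thm:threshold}.
\end{proof}

\begin{example}
On the ladder $\mathbb Z\times\{0,1\}$, give the rungs rate $1$ and the other edges
rate $\varepsilon\le1/2$. This is a line of two-person households. Here
$b_1=1+2\varepsilon$ and $b_j=4\varepsilon$ for $j\ge2$, so
$\delta_c\asymp\sqrt\varepsilon$. The mean-field threshold is $1+2\varepsilon$.
\end{example}

\section{Extinction times on finite networks}\label{sec:time}

On a finite network the epidemic always ends, and persistence is measured by the
time this takes. The next theorem needs no homogeneity assumption.

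\begin{thm}\label{thm:time}
Let $|V|=n<\infty$ and $\delta\le\DD/54$. With $\TT=\frac1n\prod_{i=2}^n\lambda_i$,
\[
54^{-n}\,\frac{\TT}{\delta^n}\;\le\;\EE\tau_V\;\le\;
n\Bigl(\frac{55}{54}\Bigr)^n\frac{\TT}{\delta^n}.
\]
Moreover, for every $t>0$,
\begin{equation}\label{eq:tail}
\PP(\tau_V\le t)\le\Bigl(\frac7{18}\Bigr)^n+\frac{t\,(54\delta)^n}{18\,\TT}.
\end{equation}
\end{thm}

\begin{proof}
Take $\kappa=54\delta$, so that $z=3$, and let $\Pi$ consist of all marks up to time
$t$. If $\tau_V\le t$, then either $V$ is covered at time $t$ by holes with proper
histories, or a hole of range $V$ has appeared by time $t$. By
Corollary~\ref{cor:cover}, the first event has probability at most $(7/18)^n$.

For the second event, apply Lemma~\ref{lem:select} to the first hole of range $V$.
By Lemma~\ref{lem:prob}(ii), the probability is at most $t\sum_{S(h)=V}f(h)$. Fix any
vertex $u$. From \eqref{eq:flux} and \eqref{eq:extend2},
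\[
\sum_{h:\ S(h)=V}f(h)\le\frac{\kappa}{6z\,P(V-u)}=\frac{\kappa^n}{18\,\TT}.
\]
This proves \eqref{eq:tail}. For $t=9\TT/\kappa^n$ it gives
$\PP(\tau_V>t)\ge1/3$, since $n\ge2$. The lower bound on the mean follows.

For the upper bound, note that $\tau_V=\max_o\tau_{\{o\}}$. By
\eqref{eq:extend2} and \eqref{eq:D}, $\TT(S)\le\TT\,\DD^{-(n-|S|)}$. Hence
\eqref{eq:treesum} gives
\[
\EE\tau_V\le\sum_o\EE\tau_{\{o\}}\le n\sum_{S\ne\emptyset}\TT(S)\,\delta^{-|S|}
\le n\,\TT\Bigl(\frac1\delta+\frac1\DD\Bigr)^n ,
\]
and $1/\DD\le1/(54\delta)$.
\end{proof}

\section{Closed formulas for hierarchical community networks}\label{sec:ultra}

In an ultrametric network the vertices are grouped into nested finite communities,
and $a(x,y)=w(I)$, where $I$ is the smallest community containing $x$ and $y$. We
regard single vertices as the children of the deepest communities. We use the
following fact from \cite[Section~3]{ML}. Suppose $\varphi$ is supported in $I$, is
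constant on each child of $I$, and has sum zero. Then $L\varphi=\lambda(I)\varphi$,
where
\begin{equation}\label{eq:ultra}
\lambda(I)=w(I)\,|I|+a(x,V\setminus I)\qquad(x\in I).
\end{equation}
This holds for infinite $V$ as well. Indeed, for $x\in I$ we have
$(L\varphi)(x)=w(I)\sum_{y\in I}(\varphi(x)-\varphi(y))+a(x,V\setminus I)\varphi(x)$,
while for $x\notin I$ the rate $a(x,\cdot)$ is constant on $I$.

Let $I_x$ be the child of $I$ containing $x$. As $I$ ranges over the communities
containing $x$, the functions
\begin{equation}\label{eq:haar}
\frac{\one_{I_x}}{|I_x|}-\frac{\one_I}{|I|}
\end{equation}
are orthogonal eigenfunctions with squared norms $1/|I_x|-1/|I|$. Their sum is
$e_x$ if $V$ is infinite, and $e_x-\one/n$ if $|V|=n$. This determines the spectral
measure $\mu_x$.

\subsection{Homogeneous hierarchies}

Let $V$ be an increasing union of communities, where each community of level $k$
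consists of $N_k\ge2$ communities of level $k-1$. Its size is $n_k=N_1\cdots N_k$,
with $n_0=1$. Let $w_k\ge0$ be the rate at level $k$. We assume that
$\sum_kw_kn_k<\infty$ and that infinitely many $w_k$ are positive. The network is
then connected and transitive. The total rate at which a vertex has contacts
outside its community of level $k-1$ is
\[
\beta_k=\sum_{j\ge k}w_j(n_j-n_{j-1}).
\]

\begin{cor}\label{cor:hier}
For these networks,
\[
\frac1{54}\prod_{k\ge1}\beta_k^{\,1/n_{k-1}-1/n_k}\;\le\;\delta_c\;\le\;
4e\prod_{k\ge1}\beta_k^{\,1/n_{k-1}-1/n_k}.
\]
\end{cor}

\begin{proof}
By \eqref{eq:ultra}, the eigenvalue of level $k$ is $w_kn_k+\beta_{k+1}$, which lies in
$[\beta_k,2\beta_k]$. By \eqref{eq:haar} it has mass $1/n_{k-1}-1/n_k$, and these masses
sum to one. Apply Theorem~\ref{thm:threshold}.
\end{proof}

The product is positive exactly when $\sum_kn_{k-1}^{-1}\log\beta_k>-\infty$. For
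constant $N_k$, this qualitative consequence contains both parts of
\cite[Theorem~1]{AS} and decides the cases left between them.

The formula also measures the effect of an intervention. Suppose that
$\beta_{k+1}\le\beta_k/2$, and multiply all rates between different communities of
level $k$ by $\theta\in(0,1]$. Then $\beta_j$ is multiplied by $\theta$ for $j>k$, and
changes by a factor of at most two for $j\le k$. The new threshold is therefore
$\asymp\theta^{1/n_k}\delta_c$, whereas the mean-field threshold $\beta_1$ changes by a
factor of at most two. Isolating communities can thus lower the true threshold as
far as desired, but the reduction of contacts required is exponential in the
community size.

\subsection{Heterogeneous hierarchies}

Now consider a finite ultrametric network with $n$ vertices, an arbitrary tree of
communities, and positive rates $w(I)$. Let $m_I+1\ge2$ be the number of children
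of $I$. The eigenvalue $\lambda(I)$ occurs $m_I$ times, and $\sum_Im_I=n-1$, so these
are all the nonzero eigenvalues. By \eqref{eq:haar},
\[
\Delta_x=\Bigl(\min_I\lambda(I)\Bigr)^{1/n}\prod_{I\ni x}\lambda(I)^{1/|I_x|-1/|I|}.
\]

\begin{cor}\label{cor:hetero}
If $\delta\le\frac1{108}\min_x\Delta_x$, then
\[
\frac{54^{-n}}{n}\prod_I\Bigl(\frac{\lambda(I)}\delta\Bigr)^{m_I}
\;\le\;\delta\,\EE\tau_V\;\le\;
\Bigl(\frac{55}{54}\Bigr)^n\prod_I\Bigl(\frac{\lambda(I)}\delta\Bigr)^{m_I}.
\]
\end{cor}

\begin{proof}
Proposition~\ref{prop:spectral} gives $\delta\le\DD/54$, so Theorem~\ref{thm:time}
applies.
\end{proof}

This covers the deterministic weighted graphs attached to an ultrametric graphon
in \cite{ML}, and it explains the role of degrees there. If the graphon is fixed
and $n\to\infty$, the exponent of the deepest community in $\Delta_x$ tends to one,
and $\Delta_x/d_x\to1$. The higher levels change the order of $\Delta_x$ only when
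the ratio between the rates at different levels is at least exponential in the
size of the communities below them. For households and other small groups, this
happens already at moderate ratios.

\end{document}
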